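# The Limits of Learning with Missing Data at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with the absolute loss when only $k$ of the $d$ attributes of each training example can be observed. For $k=d-1$, Bullins, Hazan and Koren showed that an excess loss of $\Omega(d^{-3/2})$ is unavoidable. We determine how the attainable precision depends on $d$, on $k\ge2$, and on a bound $\eta$ on the loss of the best regressor. It is of order

$$\min\left\{\frac{1}{d\log\frac{d}{d-k}},\ \ \eta+\sqrt{\frac{\eta\,(d-k-1)}{dk}}\right\}.$$

Our bounds match up to absolute constants when $d-k=1$ or $d-k\ge\log d$, and up to $O(\sqrt{\log d})$ otherwise. The lower bounds apply even to learners that output nonlinear predictors. In particular, with one hidden attribute a learner can approach loss $7\eta$, whereas with two hidden attributes the loss can be of order $\sqrt\eta$.

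## 1 Introduction

The attributes in a regression problem are often costly to measure. A clinical study, for instance, may be able to give each participant only some of the available tests. The limited attribute observation (LAO) model of Ben-David and Dichterman [1] describes this situation. The learner sees the label $y$ and at most $k$ coordinates of each training vector $\mathbf x\in\mathbb R^d$, and is then evaluated on complete examples.

For the squared loss, two attributes per example suffice to reach any accuracy [4, 9]. The absolute loss behaves differently. Bullins, Hazan and Koren [3] used a parity construction to show that, for even $d$, an excess loss of $\Omega(d^{-3/2})$ remains with $k=d-1$ and unlimited data. For Euclidean norm constraints they proved a lower bound of $\Omega(d^{-2})$ and an upper bound of $O(\sqrt{1-k/d})$.

Their construction leaves room for two ways around the limit. Its label is constant, so a learner that may output any function has zero loss on it. Also, its best linear regressor has loss of order $d^{-1/2}$, far above the lower bound, so it does not exclude a good multiplicative approximation. We therefore ask: if some linear regressor has loss at most $\eta$, how well can an unrestricted learner do? Least squares gives loss $O(\sqrt\eta)$, and one might hope that seeing almost all attributes gives $O(\eta)$.

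We show that this hope is justified exactly when a single attribute is hidden. For $k=d-1$ the limit is $\Theta(\min\{\eta,1/(d\log d)\})$. Once two attributes are hidden, a term proportional to $\sqrt\eta$ appears, and no multiplicative guarantee is possible, even with a factor depending on $d$. The special case $\eta=1$, which places no restriction on the data, raises the bound of [3] to its correct order.

Recent work on missing covariates treats independent random erasures. Kou, Wang and Meka [10] study halfspaces with a margin, and Choudhury et al. [5] study well-specified logistic regression. Complete examples have positive probability in that model, so those results concern sample size. We know of no earlier bound that describes the LAO precision limit as a function of the optimal loss.

Several of our tools are borrowed. We reduce to a pair of indistinguishable distributions as in [3]; see [2] for the connection between such pairs and approximation. Hiding a perturbation at high frequencies is standard in deconvolution [7], and conflicting labels on shared inputs are used against improper learners in [10]. We also use the anchored decomposition [11] and Jackson-type polynomial kernels [6]. Approximating a nonsmooth loss by one that is easier to estimate appears in [9].

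## 2 Setup and Statement of Results

We keep the normalization of [3, Theorem 3]. Examples $(\mathbf x,y)$ lie in $\Omega=[-1,1]^d\times[-1,1]$, and the comparison class is $\mathcal W=\{\mathbf w:\|\mathbf w\|_1\le2\}$. For a distribution $\mathcal D$ on $\Omega$ and a Borel predictor $h$, let

$$L_{\mathcal D}(h)=\mathbb E_{\mathcal D}|h(\mathbf x)-y|,\qquad \operatorname{opt}(\mathcal D)=\min_{\mathbf w\in\mathcal W}L_{\mathcal D}(\mathbf w),$$

where $\mathbf w$ stands for $\mathbf x\mapsto\mathbf w^\top\mathbf x$. Let $\mathcal P_\eta=\{\mathcal D:\operatorname{opt}(\mathcal D)\le\eta\}$. Every distribution belongs to $\mathcal P_1$.

A learner receives finitely many independent examples. From each it sees the label and at most $k$ attributes, which it may choose adaptively and at random. It is told $\eta$ and may output any predictor $\hat h$. The *precision limit* is

$$\varepsilon(d,k,\eta)=\inf_{\text{learners}}\ \sup_{\mathcal D\in\mathcal P_\eta}\Big(\mathbb E\,L_{\mathcal D}(\hat h)-\operatorname{opt}(\mathcal D)\Big),$$

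where the infimum includes all sample sizes. Throughout, $m=d-k$ is the number of hidden attributes. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\mathcal J_k$ be the linear span of the bounded Borel functions that depend only on $y$ and at most $k$ attributes. A signed measure on $\Omega$ is *null* if it integrates every member of $\mathcal J_k$ to zero. We write $\|\psi\|$ for the total variation norm of a signed measure, and $\delta_z$ for a point mass.

### 2.1 Main Results

**Theorem 1.** *Let $2\le k<d$ and $0<\eta\le1$, and put $m=d-k$ and $\theta=m/(m+\log d)$. Then*

$$c\min\left\{\frac1{d\log\frac dm},\ \eta+\sqrt{\frac{\theta\eta(m-1)}{dk}}\right\}\le\varepsilon(d,k,\eta)\le C\min\left\{\frac1{d\log\frac dm},\ \eta+\sqrt{\frac{\eta(m-1)}{dk}}\right\}.$$

*The upper bound holds for learners that choose attributes nonadaptively and output a member of $\mathcal W$.*

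The two sides agree up to constants if $m=1$, if $m\ge\log d$, or if $\eta\ge m/(dk)$. In the remaining cases they differ by a factor $O(\sqrt{\log d})$. For $\log d\le m\le d/2$, the theorem describes three regimes.

| Noise level | Order of the precision limit |
|---|---|
| $\eta\le m/d^2$ | $\sqrt{\eta m}/d$ |
| $m/d^2\le\eta\le 1/(d\log(d/m))$ | $\eta$ |
| $\eta\ge1/(d\log(d/m))$ | $1/(d\log(d/m))$ |

The first regime is absent when only one attribute is hidden.

**Corollary 2.** *For $d\ge3$ we have $\varepsilon(d,d-1,\eta)=\Theta(\min\{\eta,1/(d\log d)\})$.*

**Corollary 3.** *For fixed $d$ and $2\le k\le d-2$, we have $\varepsilon(d,k,\eta)=\Theta(\sqrt\eta)$ as $\eta\to0$.*

Our constructions also strengthen the Euclidean bound of [3, Corollary 4].

**Corollary 4.** *The lower bound of Theorem 1 also holds under the constraints $\|\mathbf x\|_2\le1$ and $\|\mathbf w\|_2\le1$.*

As in the proofs of [3], each lower bound comes from a fixed pair of distributions. At every sample size, every learner fails on at least one of the two.

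## 3 Lower Bounds

We first give a way to make a nearly null measure exactly null. We apply it to a one-dimensional perturbation, which gives the bound $\min\{\eta,1/(d\log(d/m))\}$. A two-dimensional perturbation then gives the square-root term.

Call $\mathcal D_+,\mathcal D_-\in\mathcal P_\eta$ an *$(\eta,\varepsilon)$-hard pair* if $\mathcal D_+-\mathcal D_-$ is null and every predictor $h$ satisfies

$$\frac12\sum_{\pm}\big(L_{\mathcal D_\pm}(h)-\operatorname{opt}(\mathcal D_\pm)\big)\ge\varepsilon.$$

Such a pair implies $\varepsilon(d,k,\eta)\ge\varepsilon$. To see this, fix the learner's random seed and its past observations. Consider the event that it queries a given list of indices on the next example, and that the label and the answers fall in a given Borel set. The indicator of this event belongs to $\mathcal J_k$. By induction the whole transcript, and hence $\hat h$, has the same law under both distributions.

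Until Section 3.3 we assume $m\le d/2$. Put $n=d-1$ and write $\mathbf x=(\mathbf x',x_d)$. Let $P_i$ map a measure to its image under setting $x_i=0$. These operators commute, are idempotent, and do not increase total variation. Put $P_S=\prod_{i\in S}P_i$ and

$$\Pi=\sum_{S\subseteq[n],\,|S|<m}P_S\prod_{i\in[n]\setminus S}(I-P_i).$$

**Lemma 5.** *For every finite signed measure $\psi$:*

1. *$P_H\Pi\psi=0$ whenever $H\subseteq[n]$ and $|H|\ge m$;*
2. *$(I-P_d)\Pi\psi$ is null;*
3. *$\|(I-\Pi)\psi\|\le\sum_{S\subseteq[n],\,|S|\ge m}2^{|S|}\|P_S\psi\|$.*

*Proof.* Each term of $\Pi$ contains a factor $I-P_i$ with $i\in H$, which proves the first claim. A function of $k$ attributes ignores either $x_d$ or at least $m$ of the other attributes, which proves the second. Finally, $I-\Pi$ is given by the same sum as $\Pi$, taken over $|S|\ge m$. After expanding the products, only operators $P_S$ with $|S|\ge m$ occur, each at most $2^{|S|}$ times. ∎

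In both constructions, $f$ is the law of the average of $N$ independent uniform variables on $[-1,1]$, for an integer $N$ chosen later. Its Fourier transform satisfies

$$|\hat f(\omega)|=\left|\frac{\sin(\omega/N)}{\omega/N}\right|^N\le\min\{1,(N/|\omega|)^N\}.\tag{1}$$

We also use two linear forms with values in $[-\frac12,\frac12]$:

$$u=\frac1{2n}\sum_{i=1}^nx_i,\qquad v=\frac1{2n}\sum_{i=1}^n\frac in\,x_i.$$

### 3.1 Lower bound for one or more hidden attributes

**Proposition 6.** *For $1\le m\le d/2$ and $0<\eta\le1$, there is an $\big(\eta,\ c\min\{\eta,1/(d\log(d/m))\}\big)$-hard pair.*

*Proof.* Fix a nonzero smooth function $\chi\ge0$ supported in $[1,2]$. Let $A(r)=\int\chi(t)\sin(tr)\,dt$, with $\chi$ scaled so that $\int|A|=1$. This is an odd Schwartz function whose Fourier transform is supported on $1\le|t|\le2$. Moreover,

$$\alpha:=\int\operatorname{sign}(r)A(r)\,dr=2\int\frac{\chi(t)}t\,dt>0.$$

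Take $N=\lceil C_0\log(d/m)\rceil$ for a large absolute constant $C_0$, and let $R=2enN$. Write $r=y-u$. On the variables $(\mathbf x',y)\in[-1,1]^{n+1}$ define

$$\varphi_0=R\,A(Rr)\,dy\,f^{\otimes n}(d\mathbf x'),\qquad\varphi=\Pi\varphi_0.$$

Integrating out the coordinates in $S$ multiplies the Fourier transform of $RA(R\,\cdot)$ by $\hat f(t/2n)^{|S|}$. On $R\le|t|\le2R$ this factor has modulus at most $e^{-N|S|}$, by (1). Fourier inversion and integration over $|y|\le1$ give $\|P_S\varphi_0\|\le Re^{-N|S|}$. By Lemma 5, for large $C_0$,

$$\|\varphi-\varphi_0\|\le R\sum_{j\ge m}\Big(\frac{2ed}{m}e^{-N}\Big)^j\le2Re^{-Nm/2}\le\frac1R.$$

The last step uses $e^{Nm/4}\ge(d/m)^{2m}\ge d^2$ and $e^{Nm/4}\ge8e^2N^2$.

The range $|y|\le1$ includes all $|r|\le\frac12$, and $\int_{|s|>R/2}|A(s)|\,ds=O(1/R)$. Take $C_0$ large enough, and set $\tau=c_1/R\le\frac12$ with $c_1$ a small constant. Then $Z=\|\varphi\|$ lies in $[\frac12,2]$, and

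$$\int\operatorname{sign}(r)\,d\varphi\ge\frac\alpha2,\qquad\int|r|\,d|\varphi|\le\frac CR,\qquad|\varphi|(|r|<\tau)\le2c_1\|A\|_\infty+\frac1R\le\frac\alpha8.\tag{2}$$

In this proof we take $\operatorname{sign}(0)=1$.

To sample from $\mathcal D_\pm$, draw $(\mathbf x',y)$ from $|\varphi|/Z$, and let $\sigma\in\{-1,1\}$ be the value of $d\varphi/d|\varphi|$ at that point. Let $\xi$ be an independent uniform sign. Output one of the following, each with probability $\frac12$:

$$(\mathbf x',\ \pm\sigma,\ y),\qquad(\mathbf x',\ \xi,\ u-\tau\operatorname{sign}r).$$

The difference $\mathcal D_+-\mathcal D_-$ is the product of $\varphi/(2Z)$ with $\delta_1-\delta_{-1}$ in the coordinate $x_d$. It is annihilated by $P_d$, and by every $P_H$ in Lemma 5(1), so it is null.

Under the equal mixture of $\mathcal D_+$ and $\mathcal D_-$, the last attribute is an independent uniform sign in both branches. The labels in the two branches differ by $|r|+\tau$. By the triangle inequality, every predictor has average loss at least $\frac12(\mathbb E|r|+\tau)$.

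On the other hand, the linear predictor $u\pm\tau x_d$ belongs to $\mathcal W$. Its loss under $\mathcal D_\pm$ is $\frac12(\mathbb E|r-\tau\sigma|+\tau)\le C/R$. We have

$$|r-\tau\sigma|\le|r|-\tau\sigma\operatorname{sign}r+2\tau\,\mathbf 1\{|r|<\tau\},$$

so by (2) the average excess loss of any predictor is at least $\frac{\tau}{2Z}(\frac\alpha2-\frac\alpha4)\ge\alpha\tau/16$. Thus the pair is $(C/R,c/R)$-hard.

Multiplying all attributes and labels by $\lambda\in(0,1]$ gives a $(\lambda C/R,\lambda c/R)$-hard pair. Take $\lambda=\min\{1,\eta R/C\}$ and note that $R=\Theta(d\log(d/m))$. ∎

### 3.2 Lower bound for two or more hidden attributes

We now start from two noiseless problems whose labels differ by $2\tau$. We make them indistinguishable by adding examples whose total loss is only quadratic in $\tau$.

**Proposition 7.** *Let $2\le m\le d/2$. There is $R=\Theta(d^2(m+\log d)/m^2)$ such that an $(\eta,c\sqrt{\eta/R})$-hard pair exists for every $0<\eta\le c/R$.*

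For this construction set

$$N=\Big\lceil11+\frac{27\log n}{m}\Big\rceil,\qquad R=\frac{16e^2n^2N}{m},\qquad\mathbf g_i=\frac1{2n}\Big(1,\frac in\Big),$$

so that $(u,v)=\sum_ix_i\mathbf g_i$. No nonzero frequency $\mathbf t\in\mathbb R^2$ is orthogonal to two of the $\mathbf g_i$. Hiding two attributes therefore damps all high frequencies, as the next lemma quantifies. In this subsection $\|\cdot\|$ on $\mathbb R^2$ is the maximum norm.

**Lemma 8.** *With these parameters,*

$$\int_{\|\mathbf t\|\ge R}\|\mathbf t\|^2\sum_{S\subseteq[n],\,|S|\ge m}2^{|S|}\prod_{i\in S}|\hat f(\mathbf t^\top\mathbf g_i)|\ d\mathbf t\le CR.$$

*Proof of Proposition 7.* Use the coordinates $\mathbf z=(z_1,z_2)=(y-u,\ x_d-v)$. The two predictors $\mathbf w_\pm^\top\mathbf x=u\pm(x_d-v)$ belong to $\mathcal W$, and their losses are $|z_1\mp z_2|$. For a signed measure $A$ on $\mathbb R^2$, let $\Lambda(A)$ be the measure on examples that equals $f^{\otimes n}\otimes A$ in the coordinates $(\mathbf x',\mathbf z)$.

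Let $0<\tau\le1/R$. Under $\mu_\pm$, draw $\mathbf x'\sim f^{\otimes n}$ and an independent uniform sign $\xi$, and set $\mathbf z=(\pm\xi\tau,\xi\tau)$. These distributions live on $\Omega$, and $\mathbf w_\pm$ has zero loss on $\mu_\pm$. For the same $(\mathbf x',\xi)$, the attributes agree and the labels differ by $2\tau$. Hence

$$L_{\mu_+}(h)+L_{\mu_-}(h)\ge2\tau\quad\text{for every }h.\tag{3}$$

Also $\mu_+-\mu_-=\Lambda(A_0)$, where

$$A_0=\frac12\sum_{a,b=\pm1}ab\,\delta_{(a\tau,b\tau)},\qquad|\hat A_0(\mathbf t)|=2|\sin(\tau t_1)\sin(\tau t_2)|\le2\tau^2\|\mathbf t\|^2.$$

We next remove the low frequencies of $A_0$. Fix a real Schwartz function $K$ on $\mathbb R^2$ with $0\le\hat K\le1$ and $\hat K=1$ on $\|\mathbf t\|\le1$. Let $K_R(\mathbf z)=R^2K(R\mathbf z)$ and

$$B(\mathbf z)=(A_0*K_R)(\mathbf z)=\frac12\int_{[-\tau,\tau]^2}\partial_1\partial_2K_R(\mathbf z+\mathbf s)\,d\mathbf s.$$

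By scaling and $\tau R\le1$,

$$\int|B|\le C\tau^2R^2,\qquad\int\|\mathbf z\|\,|B(\mathbf z)|\,d\mathbf z\le C\tau^2R.\tag{4}$$

Let $\psi_0$ be the restriction of $\Lambda(A_0-B)$ to $\Omega$, and let $\psi=(I-P_d)\Pi\psi_0$. By Lemma 5, $\psi$ is null. We bound the two terms of

$$\psi_0-\psi=P_d\psi_0+(I-P_d)(I-\Pi)\psi_0.$$

The $z_1$-marginal of $A_0$ is zero, and therefore so is that of $B$. Thus $P_d\Lambda(A_0-B)=0$. Restricting to $\Omega$ removes only points with $\|\mathbf z\|>\frac12$, so (4) gives $\|P_d\psi_0\|\le C\tau^2R$.

Now let $S\subseteq[n]$ with $|S|\ge m$, and let $f_S$ be the law of $\sum_{i\in S}x_i\mathbf g_i$ for independent $x_i\sim f$. Fix the coordinates of $\mathbf x'$ outside $S$. In the variables $(y,x_d)$, the measure $P_S\psi_0$ is then a translate of $(A_0-B)*f_S$, restricted to a square of area $4$. The transform of $A_0-B$ is $\hat A_0(\mathbf t)(1-\hat K(\mathbf t/R))$. Fourier inversion gives

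$$\|P_S\psi_0\|\le\tau^2\int_{\|\mathbf t\|\ge R}\|\mathbf t\|^2\prod_{i\in S}|\hat f(\mathbf t^\top\mathbf g_i)|\,d\mathbf t,$$

the integral being finite by Lemma 8. Lemmas 5 and 8 now give $\|(I-\Pi)\psi_0\|\le C\tau^2R$. Consequently $\|\psi-\psi_0\|\le C\tau^2R$.

Write $\psi=\mu_+-\mu_-+\nu$. On $\Omega$ we have $|z_1|+|z_2|\le3$. Together with (4), this gives an absolute constant $C_1\ge1$ with

$$\|\nu\|\le C_1\tau^2R^2,\qquad\int(|z_1|+|z_2|)\,d|\nu|\le C_1\tau^2R.$$

For $\eta\le1/(16C_1R)$, choose $\tau=\sqrt{\eta/(C_1R)}$. Then $\tau R\le1/(4C_1)$, $\|\nu\|\le1$ and $\eta\le\tau/4$.

Since $\psi$ is null, $\nu$ has total mass zero. Its positive and negative parts $\nu^\pm$ thus each have mass $\|\nu\|/2$, and

$$\mathcal D_\pm=\tfrac12(\mu_\pm+\nu^\pm)+\tfrac12\big(1-\tfrac12\|\nu\|\big)\,\delta_{(\mathbf 0,0)}$$

are probability measures. Their difference $\psi/2$ is null, and $L_{\mathcal D_\pm}(\mathbf w_\pm)\le C_1\tau^2R=\eta$. By (3), every predictor has average loss at least $\tau/2$, and so average excess loss at least $\tau/4$. ∎

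We still owe the frequency estimate.

*Proof of Lemma 8.* Fix $\mathbf t$ with $\|\mathbf t\|\ge R$, and sort the numbers $|\mathbf t^\top\mathbf g_i|$ as $\omega_0\le\dots\le\omega_{n-1}$. We claim that

$$\omega_l\ge\frac{l\,\|\mathbf t\|}{8n^2}.$$

If $|t_2|\le\|\mathbf t\|/2$, all of them are at least $\|\mathbf t\|/(4n)$. Otherwise the $\mathbf t^\top\mathbf g_i$ form an arithmetic progression with spacing at least $\|\mathbf t\|/(4n^2)$. Among any $l+1$ of its terms, one has modulus at least $l/2$ times the spacing. This proves the claim.

Let $q=\lceil m/2\rceil$. Because $m\ge2$, we have $q\le2m/3$. Put

$$\lambda=\Big(\frac{q\|\mathbf t\|}{8n^2N}\Big)^N\ge\Big(\frac{e^2\|\mathbf t\|}{R}\Big)^N\ge1.$$

By (1), $\lambda|\hat f(\omega_l)|\le(q/l)^N$ for $l\ge q$, and $\sum_{l\ge q}(q/l)^N\le2q$. The sum over $S$ in the lemma is therefore at most

$$\lambda^{-m}\prod_{l}\big(1+2\lambda|\hat f(\omega_l)|\big)\le\lambda^{-m}(3\lambda)^qe^{4q}\le\Big(\frac{e^{11}}\lambda\Big)^{m/3}\le\Big(\frac{R}{e\|\mathbf t\|}\Big)^{M},$$

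where $M=Nm/3\ge7+9\log n$ and we used $N\ge11$. The integral is at most

$$\int_R^\infty8s^3\Big(\frac R{es}\Big)^Mds=\frac{8R^4e^{-M}}{M-4}\le\frac{R^4}{n^9}\le CR,$$

since $R\le Cn^3$. ∎

### 3.3 Combining the bounds

*Proof of the lower bound in Theorem 1.* Suppose first that $m\le d/2$. If $m=1$, use Proposition 6. If $m\ge2$, the number $R$ of Proposition 7 satisfies $1/R=\Theta(\theta(m-1)/(dk))$. For $\eta\le c/R$ we have $\eta\le C\sqrt{\eta/R}$, and Proposition 7 gives the claim. For larger $\eta$ we have $\sqrt{\eta/R}\le C\eta$, and Proposition 6 gives it.

If $m>d/2$, take the hard pair in dimension $2k$ and pad it with zero attributes. This gives the lower bound $c\min\{1/k,\ \eta+\sqrt{\eta/k}\}$. It suffices because $d\log(d/m)\ge k$ and $\theta(m-1)\le d$. ∎

*Proof of Corollary 4.* The constructions bound $\operatorname{opt}$ using only regressors with $|w_i|\le1/n$ for $i\le n$ and $|w_d|\le1$. Before any padding, divide $\mathbf x'$ by $\sqrt{2n}$, $x_d$ by $\sqrt2$, and $y$ by $2$. The examples and the correspondingly rescaled regressors lie in the Euclidean unit ball. Null measures stay null, and all losses are halved. ∎

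## 4 An Algorithm for Reaching the Precision Limit

The *profile* of $\mathcal D$ is the list of laws of $(\mathbf x_S,y)$ over all $S$ with $|S|=k$. Two distributions with the same profile agree on $\mathcal J_k$. The following lemma, proved in Appendix A.1, lets us treat the profile as known.

**Lemma 9.** *Suppose that for every profile arising from $\mathcal P_\eta$, some $\mathbf w\in\mathcal W$ has excess loss at most $\varepsilon$ on all members of $\mathcal P_\eta$ with that profile. Then for every $\gamma>0$, some nonadaptive learner with output in $\mathcal W$ has expected excess loss at most $\varepsilon+\gamma$ throughout $\mathcal P_\eta$.*

Given a profile, define the set of candidates

$$\mathcal K=\{\mathbf w\in\mathcal W:\ L_{\mathcal D'}(\mathbf w)\le\eta\text{ for some }\mathcal D'\text{ with this profile}\}.$$

It is nonempty. It is also compact, because the distributions with a given profile form a weakly compact set and $L$ is jointly continuous. Algorithm 1 selects a candidate.

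> **Algorithm 1.** Selecting a regressor from a profile.
>
> **Input:** a profile and the bound $\eta$. Among the applicable rules, use the one with the smallest guarantee in Theorem 10.
>
> **Rule A** (for $m=1$). Return $\hat{\mathbf w}\in\mathcal K$ minimizing $|w_1|$.
>
> **Rule B.** Let $\kappa=108(2m+1)/d^2$. Return $\hat{\mathbf w}\in\mathcal K$ maximizing $\Psi(\mathbf w)=\sum_i(|w_i|+\kappa)^{-1/3}$.
>
> **Rule C.** Return an optimal regressor for any member of $\mathcal P_\eta$ with this profile.

**Theorem 10.** *Let $2\le k<d$. For every $\mathcal D\in\mathcal P_\eta$ with the given profile:*

- *Rule A gives $L_{\mathcal D}(\hat{\mathbf w})\le7\eta$;*
- *Rule B gives $L_{\mathcal D}(\hat{\mathbf w})\le C\big(\eta+\sqrt{\eta m/(dk)}\big)$;*
- *Rule C gives $L_{\mathcal D}(\hat{\mathbf w})\le\operatorname{opt}(\mathcal D)+C/(d\log(d/m))$.*

Together with Lemma 9, this proves the upper bound in Theorem 1, since $m\le2(m-1)$ for $m\ge2$. Corollaries 2 and 3 follow.

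For Rules A and B we use the following notation. Let $\mathbf w^*$ be optimal for $\mathcal D$, so that $\mathbf w^*\in\mathcal K$. Let $\mathcal D'$ witness that $\hat{\mathbf w}\in\mathcal K$. Write $\mathbb E$ and $\mathbb E'$ for expectations under $\mathcal D$ and $\mathcal D'$, and put

$$r=\hat{\mathbf w}^\top\mathbf x-y,\qquad s=\mathbf w^{*\top}\mathbf x-y.$$

We know that $\mathbb E|s|\le\eta$, that $\mathbb E'|r|\le\eta$, and that $\mathbb E=\mathbb E'$ on $\mathcal J_k$. We must bound $\mathbb E|r|$.

### 4.1 One hidden attribute

*Proof for Rule A.* If some $\hat w_i=0$, then $|r|\in\mathcal J_k$ and $\mathbb E|r|\le\eta$. Otherwise let $t_i=w_i^*/\hat w_i$. The rule ensures $|t_1|\ge1$.

The function $t_ir-s$ does not involve $x_i$, so $\mathbb E|t_ir-s|=\mathbb E'|t_ir-s|$. With $U=\mathbb E|r|$ and $U'=\mathbb E'|s|$, the triangle inequality gives

$$\big|\,|t_i|U-U'\big|\le(1+|t_i|)\eta.$$

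Taking $i=1$ yields $U\le U'+2\eta$. If some $|t_j|\le\frac12$, then also $U'\le U/2+3\eta/2$, and hence $U\le7\eta$.

Suppose instead that all $|t_j|>\frac12$. Since $d\ge3$, there are $i\ne j$ such that $t_i$ and $t_j$ have the same sign. Define

$$G=\frac{|t_ir-s|-|t_jr-s|}{|t_i|-|t_j|}\ \text{ if }t_i\ne t_j,\qquad G=r\operatorname{sign}(r-s/t_i)\ \text{ if }t_i=t_j.$$

In both cases $G\in\mathcal J_{d-1}$; in the second, the sign ignores two attributes and $r$ is linear. We always have $|G|\le|r|$, and $G=|r|$ whenever $|s|<|r|/2$. It follows that $G\ge|r|-4|s|$ everywhere. Thus $U-4\eta\le\mathbb EG=\mathbb E'G\le\eta$. ∎

### 4.2 Several hidden attributes

In general a combination of $r$ and $s$ cancels only one attribute exactly. The potential $\Psi$ guarantees a bounded combination that nearly cancels many.

**Lemma 11.** *Let $m\le d/324$, and let $\hat{\mathbf w},\mathbf w^*\in\mathcal W$ satisfy $\Psi(\hat{\mathbf w})\ge\Psi(\mathbf w^*)$. There is $b\in[-8,8]$ such that $|\hat w_i+bw_i^*|\le8\kappa$ for at least $2m+1$ indices $i$.*

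The sign of such a combination can be approximated with one observation to spare.

**Lemma 12.** *Let $W=\mathbf a^\top\mathbf x-a_0y$, let $\ell\ge1$ be an integer, and let $\rho>0$. Suppose that $|J|=m+1+\ell$ and $\sum_{i\in J}|a_i|\le\rho$. Then some $g\in\mathcal J_{k-1}$ satisfies $|g|\le1$ and $gW\ge c\min\{|W|,\ell W^2/\rho\}$ on $\Omega$.*

*Proof for Rule B.* If $m\le d/324$, take $b$ and a set $J$ of $2m+1$ indices from Lemma 11, with $\ell=m$ and $\rho=8\kappa(2m+1)$. Otherwise take $b=0$, $J=[d]$, $\ell=k-1$ and $\rho=2$. In both cases $\rho/\ell\le Cm/(dk)$.

Apply Lemma 12 to $W=r+bs$. Since $gr\in\mathcal J_k$,

$$\mathbb E[gW]=\mathbb E'[gr]+b\,\mathbb E[gs]\le9\eta.$$

So $V=\min\{|W|,\ell W^2/\rho\}$ has $\mathbb EV\le C\eta$. Pointwise, $|W|\le V+\sqrt{V\rho/\ell}$. Jensen's inequality gives

$$\mathbb E|r|\le\mathbb E|W|+8\eta\le C\big(\eta+\sqrt{\eta\rho/\ell}\big).\qquad∎$$

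*Proof of Lemma 11.* Let $p_i=|\hat w_i|+\kappa$ and $q_i=|w_i^*|+\kappa$. Since $\kappa d\le1$, both sequences sum to at most $3$. Let $H=\{i:p_i\le8q_i\}$. Outside $H$ we have $p_i^{-1/3}\le\frac12q_i^{-1/3}$, so

$$\sum_{i\in H}p_i^{-1/3}\ge\Psi(\hat{\mathbf w})-\tfrac12\Psi(\mathbf w^*)\ge\tfrac12\Psi(\hat{\mathbf w})\ge\tfrac d2\,(d/3)^{1/3},$$

where the last step is Jensen's inequality. By Hölder's inequality,

$$\sum_{i\in H}(p_iq_i)^{-1/2}\ge\Big(\sum_{i\in H}p_i^{-1/3}\Big)^{3/2}\Big(\sum_iq_i\Big)^{-1/2}\ge\frac{d^2}9.$$

Choose $b$ with a uniform sign and an independent modulus of density $1/(2\sqrt{8\beta})$ on $0<\beta<8$. For $i\in H$, consider the event that $b\,\hat w_iw_i^*\le0$ and $(p_i-\kappa)/q_i\le|b|\le p_i/q_i$. Its probability is at least $\kappa/(12\sqrt{p_iq_i})$. On this event,

$$|\hat w_i+bw_i^*|=\big|p_i-\kappa-|b|(q_i-\kappa)\big|\le\kappa+7\kappa.$$

The expected number of such indices is at least $\kappa d^2/108=2m+1$, so some $b$ attains this number. ∎

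*Proof of Lemma 12.* Let $j$ be the largest odd integer with $2j-1\le\ell$; then $j\ge\ell/4$. With $T_j$ the Chebyshev polynomial, define

$$p(t)=\frac1{2j}\int_0^t\Big(\frac{T_j(z)}z\Big)^2dz.$$

This is an odd polynomial of degree $2j-1$. On $[0,1]$ we have $|T_j(z)|=|\sin(j\arcsin z)|\le\min\{1,jz\}$, and $|T_j(z)|\ge2jz/\pi$ for $z\le1/j$. Hence $(2/\pi^2)\min\{1,jt\}\le p(t)\le1$ on $[0,1]$.

Let $W_0=W-\sum_{i\in J}a_ix_i$. Set $g=\operatorname{sign}(W_0)$ if $|W_0|>2\rho$, and $g=p(W/3\rho)$ otherwise. In the first case $gW=|W|$, and in the second $|W|\le3\rho$, so both required inequalities hold.

Finally, $g$ is a polynomial of degree at most $\ell$ in $\mathbf x_J$, with bounded coefficients that depend on $y$ and the attributes outside $J$. Each of its terms involves at most $d-|J|+\ell=k-1$ attributes. ∎

### 4.3 Arbitrary noise

The last rule rests on a uniform approximation, which we prove in Appendix A.2.

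**Lemma 13.** *For every $\mathbf w\in\mathcal W$ there is $F\in\mathcal J_k$ such that $\big|F-|\mathbf w^\top\mathbf x-y|\big|\le\Delta$ on $\Omega$, where $\Delta=C/(d\log(d/m))$.*

*Proof for Rule C.* By Lemma 13, the losses under two distributions with the same profile differ by at most $2\Delta$ throughout $\mathcal W$. A minimizer for one therefore has excess loss at most $4\Delta$ for the other. ∎

## 5 Conclusions and Future Work

We have described the precision limit of absolute-loss regression in terms of the dimension, the observation budget and the noise level. Nonlinear predictors do not remove the limit. A loss proportional to the noise level is attainable with one hidden attribute, and is unattainable at low noise with two.

Three questions remain open. First, our bounds differ by a factor of up to $O(\sqrt{\log d})$ when $2\le d-k<\log d$ and $\eta<(d-k)/(dk)$. Second, the upper bounds are information-theoretic, and we give no bound on their sample size or running time. Third, Rules A and B use the value of $\eta$, and we have not determined the cost of not knowing it.

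## References

[1] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 56(3), 1998.

[2] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[3] B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. *NIPS*, 2016.

[4] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. *Journal of Machine Learning Research*, 12, 2011.

[5] J. R. Choudhury, K. A. Verchand, R. J. Samworth and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

[6] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[7] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19(3), 1991.

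[8] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[9] E. Hazan and T. Koren. Linear regression with limited observation. *ICML*, 2012.

[10] Y. Kou, Y. Wang and R. Meka. Learning with erasures. arXiv:2612.39885.

[11] F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski and H. Woźniakowski. On decompositions of multivariate functions. *Mathematics of Computation*, 79, 2010.

## A Proofs

### A.1 Proof of Lemma 9

The losses of the regressors in $\mathcal W$ are uniformly Lipschitz on $\Omega$. Hence $\operatorname{opt}$ is weakly continuous and $\mathcal P_\eta$ is weakly compact. Measure the distance between profiles by the largest Wasserstein distance between corresponding marginals. The profile map is continuous, so the image $\mathcal Y$ of $\mathcal P_\eta$ is compact.

For $p\in\mathcal Y$, let $\mathbf w_p$ be the regressor given by the hypothesis. The members of $\mathcal P_\eta$ on which $\mathbf w_p$ has excess loss at least $\varepsilon+\gamma/2$ form a compact set. Their profiles form a compact set that omits $p$. Let $\mathcal U_p$ be its complement in $\mathcal Y$. Choose a finite subcover from the open sets $\mathcal U_p$. By the Lebesgue number lemma, there is $\lambda>0$ such that every subset of $\mathcal Y$ of diameter at most $2\lambda$ lies in one member of the subcover.

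The learner spends equally many examples on each set of $k$ attributes and forms the empirical profile. It outputs $\mathbf w_p$ for the first member $\mathcal U_p$ of the subcover that contains all points of $\mathcal Y$ within distance $\lambda$ of this estimate.

Empirical measures on a cube converge in expected Wasserstein distance, uniformly over the underlying law. With enough examples, the estimate is therefore within $\lambda$ of the true profile with probability at least $1-\gamma/6$. Since losses are at most $3$, the expected excess loss is at most $\varepsilon+\gamma$. ∎

### A.2 Proof of Lemma 13

Let $s=\mathbf w^\top\mathbf x-y\in[-3,3]$. We start from the identity

$$|s|=\frac1\pi\int_{\mathbb R}\frac{1-\cos ts}{t^2}\,dt.$$

Put $t_0=(k+1)/(6e)$. For $|t|\le t_0$, replace $\cos ts$ by its Taylor polynomial of degree $k$. The resulting integral belongs to $\mathcal J_k$. The Taylor remainder is at most $(|t|/2t_0)^{k+1}$, so this step costs at most $2^{-k}/(kt_0)$.

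For $|t|>t_0$, dropping the cosine costs $O(1/k)$. This proves the lemma when $d/m<486$, because then $d\log(d/m)\le dk/m\le486k$.

Assume now that $d/m\ge486$. We will instead multiply the cosine by a real factor $Q(t,\mathbf x)$ that is close to $1$ for most $t$.

*Construction of $Q$.* Let $a=\lfloor(d/2m)^{1/5}\rfloor\ge3$, $b=a^4$ and $L=ma$. At least $d/2$ indices satisfy $|w_j|\le\sigma:=4/d$. Among them choose disjoint groups $G_1,\dots,G_L$ of size $b$, and define

$$\phi_l(t)=\frac1b\sum_{j\in G_l}e^{\mathrm itw_jx_j},\qquad q_l=|\phi_l(t)|^2-\frac1b=\frac1{b^2}\sum_{j\ne j'\in G_l}e^{\mathrm it(w_{j'}x_{j'}-w_jx_j)}.$$

Let $M(p_1,\dots,p_L)$ be the multilinear polynomial giving the probability of at least $2m$ successes in independent trials with success probabilities $p_l$. Expand $M(b^{-1}\mathbf 1+\mathbf q)=\sum_hM_h(\mathbf q)$ into homogeneous parts, and let $Q=\sum_{h\ge m}M_h(\mathbf q)$.

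Each exponential in $q_l$ cancels one attribute $x_j$, $j\in G_l$, from $e^{\mathrm its}$. Each monomial of $Q$ involves at least $m$ distinct groups. Thus $Qe^{\mathrm its}$ is a finite sum of bounded terms, each ignoring a set of at least $m$ attributes that does not depend on $t$. Since $Q$ is real,

$$\int_{|t|>t_0}\frac{Q\cos ts}{t^2}\,dt\in\mathcal J_k.$$

It remains to bound $\int_{|t|>t_0}|1-Q|\,t^{-2}\,dt$ for each fixed $\mathbf x$.

*The discarded terms.* For complex $\zeta$ with $|\zeta|=1/b$, the numbers $p_l=1/b+\zeta q_l$ satisfy $|p_l|\le2/b$ and $|1-p_l|\le1$. Therefore

$$|M(\mathbf p)|\le\sum_{h\ge2m}\binom Lh\Big(\frac2b\Big)^h\le\sum_{h\ge2m}\Big(\frac e{a^3}\Big)^h\le2b^{-m}.$$

Cauchy's estimate in $\zeta$ gives $|M_h(\mathbf q)|\le2b^{h-m}$. So $Q$ is within $4/b$ of $\bar M:=M(|\phi_1|^2,\dots,|\phi_L|^2)$.

*The main term.* Let $\mu=\sum_l|\phi_l|^2$ and $\Gamma(t)=\frac1L\sum_l\log(1/|\phi_l|^2)\ge0$. Chebyshev's inequality gives $1-\bar M\le\min\{1,4m/\mu\}$, and the AM–GM inequality gives $\mu\ge Le^{-\Gamma}$. Distinguishing whether $\Gamma\le\frac12\log a$, we obtain

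$$|1-Q|\le\frac4b+\frac4{\sqrt a}+\frac{2\Gamma(t)}{\log a}.\tag{5}$$

To integrate $\Gamma$ we use the Poisson–Jensen inequality [8, Chapter II]. It states that if $\Phi\not\equiv0$ is bounded and analytic in the upper half-plane and continuous up to the real line, then for every $\beta>0$,

$$\log|\Phi(\mathrm i\beta)|\le\frac1\pi\int_{\mathbb R}\frac{\beta\log|\Phi(t)|}{t^2+\beta^2}\,dt.$$

Apply it to $\Phi(t)=e^{\mathrm i\sigma t}\phi_l(t)$, which has modulus at most $1$ in the upper half-plane and satisfies $\Phi(\mathrm i\beta)\ge e^{-2\sigma\beta}$. Letting $\beta\downarrow0$, monotone convergence gives $\int\log(1/|\phi_l(t)|)\,t^{-2}\,dt\le2\pi\sigma$. Hence $\int\Gamma(t)\,t^{-2}\,dt\le16\pi/d$.

By (5), the total approximation error is at most

$$C\Big(\frac{2^{-k}}{k}+\frac1{k\sqrt a}+\frac1{d\log a}\Big)\le\frac{C}{d\log(d/m)},$$

since $k\ge d/2$ and $\log a=\Theta(\log(d/m))$. ∎
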